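# Equal occupancy of the layers in the square lattice-gas Restricted Boltzmann Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lattice-gas Restricted Boltzmann Machines (RBMs) with two layers of $N$ units, independent Gaussian couplings of common mean and variance, and independent Gaussian fields with the same distribution in both layers. This ensemble is invariant under exchange of the layers, and we ask whether the layer occupancies can break the invariance spontaneously. We prove that they cannot if the mean coupling is at least $-4/N$, however strong the disorder. The constant 4 is optimal, and no replica-symmetry assumption is made. In the same range the limiting log partition function per unit equals that of the lattice-gas Sherrington-Kirkpatrick model. For zero-mean couplings and non-negative mean field, the common occupancy converges to a single value. In the strong-coupling limit we deduce that the maximum-sum submatrix of a square Gaussian matrix is asymptotically square, with a deterministic relative side length, and that its sum is asymptotically $\sqrt2$ times that of the best principal submatrix. Finally, we construct an exchange-invariant ensemble with zero-mean couplings of unequal variances in which the occupancies do differ. Our starting point is a recent variational formula for non-convex spin glasses.

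## I. Introduction

A Restricted Boltzmann Machine (RBM) with random weights is a bipartite spin glass, and its partition function has long been studied with the methods of statistical physics [1]. In machine learning the units usually take values in $\{0,1\}$. Hoyle [2] emphasised that independent parameters in this lattice-gas form give a different ensemble from independent parameters in the Ising form. He derived the replica-symmetric log partition function and checked its invariance under exchange of the layers.

The corresponding one-layer model is the lattice-gas Sherrington-Kirkpatrick (SK) model of Russo [3], whose replica analysis shows that zero-mean couplings can drive a liquid-gas transition. Its free energy and ground state energy are covered by the formulae of Panchenko [4] and of Jagannath and Sen [5]. Its ground state was also studied by Scoppola and Troiani [6].

Exact results for two layers are recent. Mourrat [7] proved a one-sided bound. The limiting free energy was then identified for centred Ising spins by Chen, Issa and Mourrat [8], for Ising spins in a field by Boursier and Mourrat [9], and for general bounded spins by Boursier et al. [10]. For the lattice-gas RBM, the last of these leaves a maximisation over the two layer occupancies and does not locate the maximum.

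For centred Ising spins, balanced multi-layer models reduce to one-layer models, by work of Bates and Sohn [11] and Ref. [8]. For $\{0,1\}$ variables, Erba et al. [12] observed that the replica equations for square submatrices of a prescribed size coincide with those for principal submatrices. There the equality of the two occupancies is imposed. We are not aware of earlier work asking whether a lattice-gas RBM selects equal occupancies by itself.

## II. Square lattice-gas RBMs

The units $n_i,m_a\in\{0,1\}$, $1\le i,a\le N$, have Hamiltonian and partition function

$$H=-\sum_{i,a}n_iJ_{ai}m_a-\sum_i v_in_i-\sum_a h_am_a,\qquad Z=\sum_{\mathbf n,\mathbf m}e^{-H}.\tag{1}$$

The parameters are independent, with

$$J_{ai}\sim\mathcal N(\tilde\mu_J/N,\ \sigma^2/N),\qquad v_i,h_a\sim\mathcal N(\mu,s^2),\qquad \sigma>0,\ s\ge0.\tag{2}$$

In the notation of Ref. [2], $\alpha=1$, $\sigma=\tilde\sigma_J$ and $s=\sigma_v=\sigma_h$. The lattice-gas SK model has Hamiltonian $-\sum_{i<j}J_{ij}n_in_j-\sum_iv_in_i$, with the same parameter distributions, and partition function $Z^{\rm SK}$. We write

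$$l=\frac1N\sum_in_i,\qquad p=\frac1N\sum_am_a,\qquad \rho=\frac{l+p}2,\qquad d=\frac{l-p}2 .$$

Exchange invariance makes the disorder-averaged law of $d$ symmetric, but this law could still have two peaks. Disorder can in fact favour $d\neq0$. For $s=0$, its contribution of order $\sigma^2$ to $N^{-1}\log Z$ at fixed occupancies is $\frac12\sigma^2(lp-l^2p^2)$. At fixed $\rho>1/\sqrt2$ this has a local minimum at $d=0$.

We therefore ask three questions. First, can the occupancies differ spontaneously in the ensemble (2)? Section VI shows that they cannot when $\tilde\mu_J\ge-4$, and that for each $\tilde\mu_J<-4$ they can. Secondly, is the common occupancy unique? Sections VII and VIII show that it is when $\tilde\mu_J=0$ and $\mu\ge0$, and also in the zero-field ground state. Thirdly, is equal occupancy a general property of exchange-invariant ensembles with zero-mean couplings? Section IX shows that it is not.

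## III. The fixed-occupancy partition function

With $\tilde\mu_J=\mu=0$, let $Nf_N(l,p)$ be the expected logarithm of the sum in Eq. (1) restricted to occupancies $(l,p)$. Define $f_N^{\rm SK}(\rho)$ in the same way.

A *path* is a bounded, non-decreasing, right-continuous map $[0,1)\to[0,\infty)$. Integrals without limits are over $[0,1)$. Given a path $Q$, take $T\ge\sup Q$, let $\zeta(t)$ be the Lebesgue measure of $\{z:Q(z)\le t\}$, and solve the Parisi equation

$$\partial_t\Psi+\tfrac12\left(\partial_x^2\Psi+\zeta(t)(\partial_x\Psi)^2\right)=0,\qquad \Psi(T,x)=\log\left(1+e^{x-T/2}\right).\tag{3}$$

The function $\Psi(0,\cdot)$ does not depend on the choice of $T$. For $u\in(0,1)$ and a path $P$, put

$$S_Q(u)=\inf_x\{\Psi(0,x)-xu\},\qquad G(u,P)=\frac{s^2u}2+\sup_Q\left\{S_Q(u)+\frac12\int(Q-s^2)P\right\}.$$

In particular, $S_0$ is the binary entropy.

We use the following special case of Theorems 1.1 and 2.4 of Ref. [10].

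*The map $Q\mapsto S_Q(u)$ is concave. Whenever $(l_N,p_N)\to(l,p)\in[0,1]^2$, the sequence $f_N(l_N,p_N)$ converges to a limit $f(l,p)$, and likewise for $f_N^{\rm SK}$. For occupancies in $(0,1)$,*

$$f(l,p)=\inf_{P_1,P_2}\left\{G(l,P_1)+G(p,P_2)+\frac{\sigma^2}2\Big(lp-\int P_1P_2\Big)\right\},\tag{4}$$

$$f^{\rm SK}(\rho)=\inf_P\left\{G(\rho,P)+\frac{\sigma^2}4\Big(\rho^2-\int P^2\Big)\right\}.\tag{5}$$

In the notation of Ref. [10], Eq. (4) has $2N$ sites, two species, $\xi=x_1x_2$, $t=\sigma^2$ and $q\equiv s^2/2$. Eq. (5) has one species, $\xi=x^2$ and $t=\sigma^2/4$, the diagonal couplings being negligible. For a Bernoulli law $\nu$ of mean $u$, their $\varphi^\nu(Q/2)$ is $S_0(u)-S_Q(u)$. We have reversed their sign and restored the entropy and self-overlap terms.

Convergence along every sequence implies that the convergence is uniform and the limits are continuous. There are only $(N+1)^2$ pairs of occupancies, and each restricted log partition function has Gaussian tails with variance parameter at most $N(\sigma^2+2s^2)$. Hence, for general means,

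$$\lim_{N\to\infty}\frac1N\mathbb E\log Z=\max_{[0,1]^2}\Xi,\qquad \Xi(l,p)=f(l,p)+\mu(l+p)+\tilde\mu_J\,lp.\tag{6}$$

For the same reasons, $(l,p)$ *concentrates* on the set of maximisers of $\Xi$. By this we mean that the complement of any neighbourhood of that set has exponentially small disorder-averaged Gibbs probability. The same statements hold for the SK model, with $f^{\rm SK}(\rho)+\mu\rho+\frac12\tilde\mu_J\rho^2$ in place of $\Xi$.

## IV. The single-unit martingale

Fix a path $Q$, and write $U=\partial_x\Psi$ and $A=\partial_x^2\Psi$. Let $dX_t=\zeta(t)U(t,X_t)\,dt+dB_t$, where $B$ is a Brownian motion. Then $u_t=U(t,X_t)$ is a martingale in $(0,1)$. For the process started from $u_0=u$, define

$$g_t(u)=\mathbb E\,u_t(1-u_t),\qquad P_u(z)=\mathbb E\,u_{Q(z)}^2=u-g_{Q(z)}(u),\qquad a(u)=A(0,X_0).$$

Each $P_u$ is a path with values in $[u^2,u]$, and Legendre duality gives $S_Q''=-1/a$. We need five further properties, which are proved in the Appendix.

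**(a)** For every path $Q'$, $\ S_{Q'}(u)\le S_Q(u)-\frac12\int(Q'-Q)P_u$.

**(b)** Each $g_t$ is concave and symmetric about $\frac12$, with $0<g_t(u)\le u(1-u)$. Moreover $a(u)=\int g_{Q(z)}(u)\,dz$, so $a$ has the same properties.

**(c)** The function $u(1-u)-g_t(u)$ is non-increasing on $[\frac12,1)$.

**(d)** The function $a(u)/(u(1-u))$ is non-decreasing on $[\frac12,1)$.

**(e)** $Q(0)\,a(u)^2\le\min\{P_u(0)-u^2,\ \frac2\pi u(1-u)\}$.

## V. The layer-symmetric saddle-point

Fix $\rho\in(0,1)$ and consider the Parisi functional

$$\mathcal P(q)=S_{s^2+\sigma^2q}(\rho)+\frac{s^2\rho}2+\frac{\sigma^2}4\Big(\rho^2+\int q^2\Big).$$

If $P_\rho$ is computed from $Q=s^2+\sigma^2q$, then (a) gives

$$\mathcal P(P_\rho)\le\mathcal P(q)-\frac{\sigma^2}4\int(P_\rho-q)^2 .$$

The infimum of $\mathcal P$ may therefore be taken over paths with values in $[\rho^2,\rho]$. These form a compact subset of $L^1$, on which $\mathcal P$ is continuous by (a). So a minimiser exists, and it satisfies $q=P_\rho$.

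From now on $q$ is such a minimiser. The quantities $S=S_Q$, $g_t$, $P_u$ and $a$ all refer to $Q=s^2+\sigma^2q$.

By (a), the supremum defining $G(u,P_u)$ is attained at $Q$, for every $u$. Inserting the trial paths $P_l$ and $P_p$ into Eq. (4) gives, for all $l,p\in(0,1)$,

$$f(l,p)\le S(l)+S(p)+\frac{s^2}2(l+p)+\frac{\sigma^2}2\left[lp+\int q^2-\int(P_l-q)(P_p-q)\right].\tag{7}$$

In particular $f(\rho,\rho)\le2\mathcal P(q)$.

Conversely, choosing $Q=s^2+\sigma^2P$ in $G(\rho,P)$ shows that $f^{\rm SK}(\rho)\ge\inf\mathcal P$. Also, $2P_1P_2\le P_1^2+P_2^2$ shows that $f(\rho,\rho)\ge2f^{\rm SK}(\rho)$. Hence

$$f(\rho,\rho)=2f^{\rm SK}(\rho)=2\mathcal P(q),\tag{8}$$

and Eq. (7) is an equality at $l=p=\rho$.

Eq. (8) is the analogue, at imposed equal occupancies, of the reductions in Refs. [8, 11]. What remains is to control $f$ away from the diagonal.

## VI. Global stability of the layer-symmetric saddle-point

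Let $l=\rho+d$ and $p=\rho-d$ lie in $(0,1)$, with $d>0$. Put

$$\chi=a(\rho),\qquad w(z)=\frac{g_{Q(z)}(p)-g_{Q(z)}(l)}{2d}.$$

Since $a$ is positive and concave, $1/a$ is convex. Jensen's inequality gives

$$S(l)+S(p)-2S(\rho)=-\int_{-d}^{d}\frac{d-|y|}{a(\rho+y)}\,dy\le-\frac{d^2}\chi .$$

We also have $(P_l-q)(q-P_p)\le\frac14(P_l-P_p)^2=d^2(1+w)^2$ and $lp=\rho^2-d^2$. Eqs. (7) and (8) therefore give

$$f(l,p)-f(\rho,\rho)\le-\frac{d^2}\chi\left[1-\sigma^2\chi\int\Big(w+\frac{w^2}2\Big)\right].\tag{9}$$

We shall bound the term subtracted in the bracket by a number $\kappa$, independent of $d$, such that

$$\kappa<1-4\chi\qquad\text{and}\qquad\kappa\le\tfrac79 .\tag{10}$$

The only feature of $q$ that enters is its smallest value, $q_0=q(0)$. Define $\theta$ by $\rho-q_0=\rho(1-\rho)\theta$. Since $q=P_\rho$, properties (b) and (e) give

$$\chi=\int(\rho-q)\le\rho(1-\rho)\theta,\qquad (s^2+\sigma^2q_0)\chi^2\le\rho(1-\rho)\min\{1-\theta,\tfrac23\}.\tag{11}$$

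As $\chi>0$ and $q_0\ge\rho^2$, we have $0<\theta<1$. The right-hand side of the second inequality is at most $q_0-\rho^2\le\min\{q_0,\frac14\}$. It follows that

$$1/\chi\ge\sqrt{\sigma^2+4s^2}.\tag{12}$$

**Low occupancy.** Suppose that $\rho\le\frac12$. By (b), each $g_t$ is 1-Lipschitz and $g_t(p)\le g_t(l)$. Thus $-1\le w\le0$, and we may take $\kappa=0$. Eq. (11) gives $\chi<\frac14$, so Eq. (10) holds.

**High occupancy.** Suppose that $\rho>\frac12$, and write $W=2\rho-1$. We first bound $w$ pointwise, then bound its integral.

Now $l$ is further from $\frac12$ than $p$ is, so $w\ge0$. Property (c) gives

$$g_t(p)-g_t(l)\le p(1-p)-l(1-l)=2dW .$$

By concavity, the slope of the chord of $g_t$ over $[p,l]$ is at least its slope over $[\rho,1]$. Hence $w(z)\le(\rho-q(z))/(1-\rho)\le\rho\theta$. Together,

$$0\le w\le\bar w:=\min\{W,\rho\theta\}.\tag{13}$$

Next we claim that

$$\int w=\frac{a(p)-a(l)}{2d}\le\frac{\omega\chi}{1-\rho},\qquad \omega=\max\Big\{\frac12,\frac W\rho\Big\}.\tag{14}$$

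If $p\ge1-\rho$, then (d) and symmetry give

$$a(p)\le\chi\,\frac{p(1-p)}{\rho(1-\rho)},\qquad a(l)\ge\chi\,\frac{l(1-l)}{\rho(1-\rho)} .$$

This proves Eq. (14) with the factor $W/\rho$.

If $p<1-\rho$, then $\rho<1-p<l$ and $l-(1-p)=W$. Symmetry and concavity give

$$a(p)-a(l)=a(1-p)-a(l)\le\frac{W\,a(1-p)}p\le\frac{W\chi}p .$$

Both $d$ and $p$ exceed $W$, and their sum is $\rho$. So $dp\ge W(\rho-W)=W(1-\rho)$, which proves Eq. (14) with the factor $\frac12$.

Put $D=q_0/\rho=1-(1-\rho)\theta$, so that $D\ge\rho$ and $D\ge1-\theta$. By Eqs. (11), (13) and (14) we may take

$$\kappa=C\min\{1-\theta,\tfrac23\},\qquad C=\frac{\omega\,(1+\bar w/2)}D .$$

Since $W\le\rho^2$, we have $\omega\le\rho\le D$ and so $C\le1+\theta/2$. The product $(1+\theta/2)\min\{1-\theta,\frac23\}$ is largest at $\theta=\frac13$, where it equals $\frac79$. This is the second inequality in Eq. (10).

For the first inequality we show that $C<1+\theta W^2/D$. If $\rho\le\frac23$, then $\omega=\frac12$ and $C\le(1+W/2)/(1+W)\le1$. If $\rho>\frac23$, then $\omega=W/\rho$, and $\bar w\le\rho\theta$ gives

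$$D(C-1)\le\frac\theta2-\frac{1-\rho}\rho\le\theta\,\frac{3W-1}{4\rho}<\theta W^2 .$$

The last step uses $3W-1\le\frac94W^2$ and $4\rho>\frac94$. In both cases,

$$\kappa\le(1-\theta)C<1-\theta+\theta W^2=1-4\rho(1-\rho)\theta\le1-4\chi .$$

This establishes Eq. (10).

We now have $f(l,p)\le f(\rho,\rho)-d^2(1-\kappa)/\chi$. The coefficient does not depend on $d$, so the bound extends by continuity to the boundary of $[0,1]^2$. With Eqs. (8), (10) and (12), and the symmetry $f(l,p)=f(p,l)$, we have proved our main inequality.

**Theorem 1.** *For all $\sigma>0$, $s\ge0$ and $l,p\in[0,1]$,*

$$f(l,p)\le2f^{\rm SK}\Big(\frac{l+p}2\Big)-\Gamma\Big(\frac{l-p}2\Big)^2,\qquad \Gamma=\max\Big\{4,\ \frac29\sqrt{\sigma^2+4s^2}\Big\}.\tag{15}$$

*Equality holds when $l=p$. When $l\ne p$, the inequality with 4 in place of $\Gamma$ is strict.*

Restoring the means, we have

$$\Xi(l,p)-\Xi(\rho,\rho)=f(l,p)-f(\rho,\rho)-\tilde\mu_Jd^2 .$$

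If $\tilde\mu_J\ge-4$ or $\tilde\mu_J>-\Gamma$, this is negative for $d\ne0$. Every maximiser of $\Xi$ then lies on the diagonal.

To see that 4 cannot be improved, take $\tilde\mu_J=-\gamma<-4$ and $\mu=\gamma/2$. Without disorder,

$$\Xi=S_0(l)+S_0(p)-\gamma(l-\tfrac12)(p-\tfrac12)+\gamma/4 .$$

On the diagonal this is largest at $l=p=\frac12$. Moving to $(\frac12+d,\frac12-d)$ gains $(\gamma-4)d^2+O(d^4)$, so no maximiser is diagonal. This remains true for small $\sigma$ and $s$, because Jensen's inequality gives $0\le f-S_0(l)-S_0(p)\le\frac12\sigma^2+s^2$. By Section III we obtain the following.

**Theorem 2.** *In the ensemble (2), suppose that $\tilde\mu_J\ge-4$ or that $\tilde\mu_J>-\Gamma$. Then, for every $\mu$, the difference $l-p$ concentrates on 0, and*

$$\lim_{N\to\infty}\frac1{2N}\mathbb E\log Z=\lim_{N\to\infty}\frac1N\mathbb E\log Z^{\rm SK}.$$

*If instead $\tilde\mu_J<-4$, $\mu=-\tilde\mu_J/2$, and $\sigma$ and $s$ are sufficiently small, then $l-p$ concentrates on a closed set that does not contain 0.*

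## VII. Behaviour of the common occupancy

Write $F(\rho)=f(\rho,\rho)$. We show that $F$ is strictly concave on $[\frac12,1]$, and that occupancies below $\frac12$ are dominated by their reflections.

Let $\rho,u\in[\frac12,1)$, and use the saddle-point at $\rho$. Each $g_t$ is non-increasing on this interval, so $|P_u-q|\ge|u-\rho|$. Concavity of $a$ and Eq. (12) give

$$-S''\ge\frac1{a(1/2)}\ge\frac{2(1-\rho)}\chi\ge2\sigma(1-\rho).$$

Eq. (7) with $l=p=u$ therefore yields

$$F(u)\le F(\rho)+\big(2S'(\rho)+s^2+\sigma^2\rho\big)(u-\rho)-2\sigma(1-\rho)(u-\rho)^2 .$$

Average this over two points $u_1,u_2$ with midpoint $\rho$. By continuity, for all $u_1,u_2\in[\frac12,1]$,

$$\tfrac12\big(F(u_1)+F(u_2)\big)\le F(\rho)-\tfrac12\sigma(1-\rho)(u_1-u_2)^2 .\tag{16}$$

Now let $0<\rho<\frac12$. Take two configurations with occupancies $(\rho,\rho)$, at Hamming distances $2Ny_1$ and $2Ny_2$ in the two layers. Their energy difference has variance

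$$2N\left[\sigma^2\big(\rho(y_1+y_2)-y_1y_2\big)+s^2(y_1+y_2)\right].$$

Flipping every unit preserves $y_1$ and $y_2$ and replaces $\rho$ by $1-\rho$. This multiplies the coefficient of $\sigma^2$ by at least $(1-\rho)/\rho$. The expected log partition function of a centred Gaussian family is monotone in these variances, by the Sudakov-Fernique interpolation [13]. Displaying the dependence on $\sigma$, we obtain

$$F(1-\rho;\sigma)\ge F\Big(\rho;\ \sigma\sqrt{(1-\rho)/\rho}\Big).\tag{17}$$

Moreover $F(\rho;\sigma)$ is strictly increasing in $\sigma$. To see this, let $q'$ be the saddle-point for some $\sigma'>\sigma$, and use it for both trial paths in Eq. (4). As $G$ does not depend on $\sigma$,

$$F(\rho;\sigma)\le F(\rho;\sigma')-\tfrac12(\sigma'^2-\sigma^2)\Big(\rho^2-\int q'^2\Big),$$

and $q'<\rho$ by (b).

Hence $F(1-\rho)>F(\rho)$ for $0<\rho<\frac12$. Finally, $F(0)=F(1)=0$ and $F\ge2S_0$, so neither endpoint maximises $F(\rho)+2\mu\rho$. For $\mu\ge0$ all maximisers thus lie in $[\frac12,1)$, and by Eq. (16) there is only one.

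**Theorem 3.** *In the ensemble (2) with $\tilde\mu_J=0$ and $\mu\ge0$, there is a number $\rho_\star\in[\frac12,1)$ such that $(l,p)$ concentrates on $(\rho_\star,\rho_\star)$. The occupancy of the lattice-gas SK model concentrates on the same number.*

## VIII. The strong-coupling limit and the maximum-sum submatrix

Set $s=\mu=\tilde\mu_J=0$ and write $J=\sigma Y/\sqrt N$, where $Y$ has independent standard Gaussian entries. A configuration selects a set of rows and a set of columns of $Y$. Let $N^{3/2}e_N(l,p)$ be the expected largest sum of a submatrix with $Np$ rows and $Nl$ columns. Then

$$\sigma e_N\le f_N\le\sigma e_N+2\log2 .$$

So $e_N$ converges uniformly to the continuous function $e=\lim_{\sigma\to\infty}f/\sigma$. Because $\Gamma$ grows linearly in $\sigma$, Theorem 1 survives this limit:

$$e(l,p)\le e(\rho,\rho)-\tfrac1{18}(l-p)^2 .\tag{18}$$

Likewise, Eq. (16) shows that $e(\rho,\rho)$ is strictly concave on $[\frac12,1]$. Eq. (17) gives

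$$e(1-\rho,1-\rho)\ge\sqrt{(1-\rho)/\rho}\;e(\rho,\rho),\qquad 0<\rho<\tfrac12 .$$

The function $e(\rho,\rho)$ vanishes at 0 and 1. It is positive in between, as one sees by fixing the columns and choosing the best rows. Therefore $e$ has a unique maximiser $(\rho_\infty,\rho_\infty)$, with $\rho_\infty\in[\frac12,1)$. Call the maximum $e_\infty$.

For the SK model we may take $J_{ij}=\sigma(Y_{ij}+Y_{ji})/\sqrt{2N}$. Up to a negligible diagonal, minus the energy is then $\sigma/\sqrt{2N}$ times the sum of a principal submatrix of $Y$. By Eq. (8), the analogue of $e$ for principal submatrices is $e(\rho,\rho)/\sqrt2$. Gaussian concentration and the Borel-Cantelli lemma now give the following.

**Theorem 4.** *Let $Y$ be an $N\times N$ matrix of independent standard Gaussians. There are constants $e_\infty>0$ and $\rho_\infty\in[\frac12,1)$ such that, almost surely,*

$$N^{-3/2}\max_{I,I'}\sum_{i\in I,\,j\in I'}Y_{ij}\to e_\infty,\qquad N^{-3/2}\max_{I}\sum_{i,j\in I}Y_{ij}\to\frac{e_\infty}{\sqrt2}.$$

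*In both problems, index sets that come within $o(N^{3/2})$ of the maximum have size $(\rho_\infty+o(1))N$.*

Applying this to $Y$ and $-Y$ shows that the cut norm of $Y$ is also $(e_\infty+o(1))N^{3/2}$.

## IX. Unequal occupancies from unequal coupling variances

We now leave the ensemble (2), while keeping exchange invariance and independent zero-mean Gaussian couplings. Each layer has $N$ ordinary units and $L=\lceil\varepsilon N\rceil$ further units, which we call hubs. The parameters are as follows.

- A coupling between ordinary units of opposite layers has variance $\delta/N$.
- A coupling between an ordinary unit and a hub of the opposite layer has variance $\tau/L$.
- Hubs are not coupled to each other.
- Ordinary units have field $\mu=\log9$, and hubs have field $-c\tau N/L$.

We choose $\tau$ first, then $\delta$ and $c$, and $\varepsilon$ last.

Fix the hubs, and let $t/\tau$ and $t'/\tau$ be the occupied fractions of the hidden and visible hubs. The ordinary units then form an RBM with independent Gaussian fields of mean $\mu$ and variances $t$ and $t'$. For $x\sim\mathcal N(\mu,t)$, put

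$$I_0(t)=\mathbb E\log(1+e^x),\qquad I_k(t)=\mathbb E(1+e^{-x})^{-k},\quad k=1,2 .$$

The heat equation gives $I_0'=\frac12(I_1-I_2)$ and

$$I_1'(0)=-\tfrac12(0.09)(0.8)<0,\qquad I_0''(0)=\tfrac14(0.09)(0.46)>0 .$$

Choose $\tau$ so that $I_1'<0<I_0''$ on $[0,\tau]$. The increments $\Delta_k=I_k(\tau)-I_k(0)$ then satisfy $\Delta_2<\Delta_1<0$.

At $\delta=0$, under the disorder-averaged Gibbs measure, the occupancy and two-replica overlap of each layer of ordinary units are averages of independent Bernoulli variables. By Hoeffding's inequality, each is within $3\delta_0^{1/4}$ of its mean, $I_1$ or $I_2$, except with probability $2e^{-18\sqrt{\delta_0}N}$, for any $\delta_0>0$.

For $\delta\le\delta_0$, the operator norm bound shows that the ordinary couplings change any energy by at most $3\sqrt{\delta_0}N$, outside an exponentially unlikely event. They therefore multiply two-replica probabilities by at most $e^{12\sqrt{\delta_0}N}$, and the same deviations remain exponentially unlikely.

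The $\delta$-derivative of the expected log partition function, divided by $N$, is half the average of the product of the occupancies minus the product of the overlaps. Integrating, the expected log weight of a hub configuration is $N[\Lambda(t,t')+O(\delta^{5/4})+o(1)]$, uniformly in $t,t'$, where

$$\Lambda=I_0(t)+I_0(t')-c(t+t')+\delta\, b(t,t'),\qquad b=\tfrac12\big[I_1(t)I_1(t')-I_2(t)I_2(t')\big].$$

There are only $4^L$ hub configurations. Take $\varepsilon$ sufficiently small in terms of $\delta$. Gaussian concentration and a union bound then show that, with probability tending to one, the estimates of the log weight and of the ordinary occupancies hold for all hub configurations at once. The entropy of the hubs is absorbed in the error term. The Gibbs measure is thus asymptotically carried by pairs $(t,t')$ at which $\Lambda$ is within $O(\delta^{5/4})$ of its maximum.

Now choose

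$$c=\frac{I_0(\tau)-I_0(0)}\tau+\delta\,\frac{b(\tau,\tau)-b(0,0)}{2\tau}.$$

At $\delta=0$, strict convexity of $I_0$ places the maxima of $\Lambda$ exactly at the four corners of $[0,\tau]^2$. For $\delta>0$ the two diagonal corners remain tied. The off-diagonal corners exceed them by

$$\delta\Big[b(0,\tau)-\tfrac12b(0,0)-\tfrac12b(\tau,\tau)\Big]=\frac\delta4\big(\Delta_2^2-\Delta_1^2\big)>0 .$$

As $\delta\to0$, all the relevant pairs $(t,t')$ therefore approach $(0,\tau)$ or $(\tau,0)$. There the ordinary occupancies differ by nearly $|\Delta_1|$. The hubs change the occupied fraction of a layer by only $O(\varepsilon)$.

**Theorem 5.** *There are constants $\tau,\delta,\varepsilon>0$ and $c$ for which, in the ensemble of this section, the occupied fractions of the two layers differ by at least $|\Delta_1|/2>0$, with disorder-averaged Gibbs probability tending to one.*

## X. Discussion and Conclusions

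Without disorder, the layers of a square lattice-gas RBM can take different occupancies only if the mean coupling is below $-4/N$. We have shown that Gaussian disorder of uniform variance, in the couplings or the fields, does not enlarge this range. At strong disorder the repulsion needed grows at least linearly in $\sigma$.

The constant $\frac29$ in Theorem 1 has not been optimised, but linear growth is the correct order for Eq. (15). For $s=0$ we have $f(1,0)=0$, while the operator norm bound gives $f(\frac12,\frac12)\le2\log2+\sigma$. No constant larger than $8\log2+4\sigma$ can therefore replace $\Gamma$.

The proof is unaffected by replica symmetry breaking because it uses only the self-consistency of the overlap path and its smallest value. Under the assumptions of Theorem 2, the limiting free energy of the RBM has exactly the singularities of Russo's one-layer model. Theorem 3 confines liquid-gas coexistence at zero mean coupling to negative mean fields. This is consistent with the single saddle-point found numerically in Ref. [2], although it concerns the true Gibbs measure and does not prove uniqueness for the replica-symmetric equations.

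Our order parameter has been the occupancy, and we have not shown that the replica overlaps of the two layers coincide. We have also not treated layers of different sizes. Theorem 5 shows that the assumption of uniform variance cannot simply be dropped, and it would be interesting to determine which variance profiles preserve equal occupancy.

## Appendix: Properties of the single-unit martingale

Let $x_0(t)=\frac12T-\frac12\int_t^T\zeta(t')\,dt'$. Up to a function of $t$, the function $\Psi(t,x_0(t)+x)-x/2$ solves Eq. (3) with terminal value $\log\cosh(x/2)$. After rescaling this is the usual Parisi equation, so the following standard facts apply [14, 15].

The $x$-derivatives of $\Psi$ are bounded and continuous, and they depend continuously, in the uniform norm, on $\zeta\in L^1$. We have $A>0$, and $U(t,\cdot)$ maps $\mathbb R$ onto $(0,1)$. Along $X_t$,

$$du_t=A\,dB_t,\qquad dA=-\zeta A^2\,dt+\partial_x^3\Psi\,dB_t .\tag{A1}$$

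Evenness gives $U(t,x_0+x)=1-U(t,x_0-x)$. The transition law of $u_t$ is therefore invariant under $u\mapsto1-u$.

**Proof of (a).** Let $Q_\epsilon=Q+\epsilon(Q'-Q)$, and use a common $T$. Subtracting the two Parisi equations and applying the Feynman-Kac formula gives

$$\Psi_\epsilon(0,x)-\Psi(0,x)=\frac12\int_0^T(\zeta_\epsilon-\zeta)\phi_\epsilon\,dt=-\frac12\int dz\int_{Q(z)}^{Q_\epsilon(z)}\phi_\epsilon(t)\,dt .$$

Here $\phi_\epsilon(t)=\mathbb E\,U(t,X^\epsilon_t)^2$, and $X^\epsilon$ starts from $x$ with drift $\frac12\zeta_\epsilon(U+U_\epsilon)$. Choose $x$ with $U(0,x)=u$. Then $\phi_\epsilon(t)\to\mathbb Eu_t^2$ uniformly as $\epsilon\to0$, so

$$S_{Q_\epsilon}(u)-S_Q(u)\le-\frac\epsilon2\int(Q'-Q)P_u+o(\epsilon).$$

By the concavity quoted in Section III, the left-hand side is at least $\epsilon\,(S_{Q'}(u)-S_Q(u))$. This proves (a).

**Proof of (b).** Symmetry and the two bounds are immediate. Concavity is an instance of the preservation of convexity by one-dimensional martingale diffusions. We recall the coupling argument, which goes back to Karlin and McGregor [16] and Hobson [17].

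Run three independent copies from $y_1<y_2<y_3$, and consider their Vandermonde product at time $t$. It is positive if no two copies have met. On the event that two have met, exchanging them after the first meeting shows that its expectation is zero. By independence and the martingale property, with $\phi(u)=u-g_t(u)$, its total expectation is

$$(y_3-y_2)\phi(y_1)-(y_3-y_1)\phi(y_2)+(y_2-y_1)\phi(y_3)\ge0 .$$

So $\phi$ is convex and $g_t$ is concave.

By Eq. (A1), $\partial_tg_t=-\mathbb EA(t,X_t)^2$. Also $A=U(1-U)$ at time $T$. Hence

$$a(u)=g_T(u)-\int_0^T\zeta(t)\,\partial_tg_t(u)\,dt=\int g_{Q(z)}(u)\,dz .$$

**Proof of (c).** We have

$$u(1-u)-g_t(u)=\int_0^t\mathbb EA(r,X_r)^2\,dr .$$

Applying (b) to the path $(Q-r)_+$ shows that $A(r,X_r)$ is a positive, non-increasing function of $|u_r-\frac12|$. By reflection symmetry, $|u_r-\frac12|$ is itself a continuous strong Markov process. Two copies may be run independently until they meet and together afterwards, so its law is stochastically increasing in its starting point. This proves (c).

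**Proof of (d).** By continuity in $\zeta$, it suffices to treat step functions $\zeta$. Put

$$V=U(1-U),\qquad \Theta=\log\frac U{1-U},\qquad K=\partial_x\Theta=\frac AV .$$

We first check that $K$ and its $x$-derivatives are bounded. On an interval $[t,t']$ where $\zeta$ is constant, the Cole-Hopf transformation gives

$$U(t,x)=\frac{\mathbb E\,(Ue^{\zeta\Psi})(t',x+B_{t'-t})}{\mathbb E\,e^{\zeta\Psi(t',x+B_{t'-t})}},$$

and similarly for $1-U$. The map $\psi\mapsto\log\mathbb Ee^{\psi(\cdot+B_r)}$ preserves boundedness of all derivatives of positive order, uniformly in $r$. By induction from time $T$, both $\log U$ and $\log(1-U)$ have this property, and so does $\Theta$.

Let $\mathcal L=\partial_t+\frac12\partial_x^2+\zeta U\partial_x$. The equation $\mathcal LU=0$ becomes $\mathcal L\Theta=(U-\frac12)K^2$. Differentiating in $x$, with $\mathcal L'=\mathcal L-(2U-1)K\partial_x$, gives

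$$\mathcal L'K=VK^2(K-\zeta).\tag{A2}$$

On each interval of constancy of $\zeta$, this is a homogeneous linear equation for $K-\zeta$ with bounded coefficients. Since $K(T,\cdot)=1$ and $\zeta$ decreases as we move backwards in time, the Feynman-Kac formula gives $K\ge\zeta$ throughout.

Differentiating Eq. (A2) once more, $j=\partial_xK$ satisfies

$$\mathcal L'j+\beta j=-(2U-1)VK^3(K-\zeta),$$

where $\beta=\zeta A-2AK-(2U-1)j-V(3K^2-2\zeta K)$ is bounded. The right-hand side is non-positive for $x\ge x_0(t)$. Also $j=0$ at $t=T$, and $j=0$ on $x=x_0(t)$ by symmetry. The Feynman-Kac formula, stopped on that curve, gives $j\ge0$ for $x\ge x_0(t)$. At $t=0$ this is (d).

**Proof of (e).** Let $t_0=Q(0)$, which we may assume positive. Since $\zeta=0$ on $[0,t_0)$, we have $X_{t_0}=X_0+\sqrt{t_0}\,\eta$ with $\eta$ standard Gaussian. Eq. (A1) and Gaussian integration by parts give

$$\sqrt{t_0}\,a(u)=\mathbb E\,[\eta\,u_{t_0}].$$

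The Cauchy-Schwarz inequality gives $t_0a(u)^2\le\operatorname{Var}u_{t_0}=P_u(0)-u^2$.

Among $[0,1]$-valued variables of mean $u$, the covariance with $\eta$ is largest for an indicator $\mathbf 1\{\eta>y\}$. Hence $t_0a(u)^2\le e^{-y^2}/(2\pi)$. Integrating the bivariate normal density over its correlation, the variance of this indicator is

$$u(1-u)=\frac1{2\pi}\int_0^1\frac{e^{-y^2/(1+r)}}{\sqrt{1-r^2}}\,dr\ge\frac{e^{-y^2}}4 .$$

Thus $t_0a(u)^2\le\frac2\pi u(1-u)$, which completes the proof.
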